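\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newcommand{\spara}[1]{\smallskip\noindent{\bf #1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ix}{\mathcal{I}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Minimizing Polarization and Disagreement\\ without Spectral Sparsification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Links between people who think differently bring opinions together, at the price of more disagreement between neighbors. Musco, Musco, and Tsourakakis studied this trade-off in the Friedkin--Johnsen model through the following question:

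\begin{quotation}
\noindent Fix the innate opinions of $n$ agents. Among undirected networks with nonnegative weights of a prescribed sum, which has the least polarization plus disagreement at equilibrium?
\end{quotation}

\noindent They showed that the problem is convex, and deduced from the Batson--Spielman--Srivastava sparsification theorem that $O(n/\epsilon^2)$ edges suffice for a $(1+\epsilon)$-approximation. We give a self-contained proof in which a dimension count, in the manner of Carath\'eodory, replaces the sparsification theorem. It takes a few lines and shows that $n$ edges attain the optimum exactly, and that $2n-1$ edges come within any factor $1+\epsilon$ if the network must be connected.

We also replace their convex programming algorithm by an explicit construction. In $O(n\log n)$ arithmetic operations it produces an optimal forest, or a spanning tree within a factor $1+\epsilon$ of the optimum.
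\end{abstract}

\section{Introduction}
\label{sec:intro}

A platform that recommends links affects what its users come to believe. If it connects the like-minded, neighbors agree but the population stays divided. If it connects opponents, the division shrinks but each link carries more conflict. Musco, Musco, and Tsourakakis \cite{MMT} measure these two costs, called \emph{polarization} and \emph{disagreement}, and ask for the network with the smallest total.

\begin{tcolorbox}
\begin{problem}
\label{prob1}
The innate opinions of $n$ agents and a budget $m>0$ are given. Distribute total edge weight $m$ over the pairs of agents, forming a connected network, so that polarization plus disagreement at the Friedkin--Johnsen equilibrium is as small as possible.
\end{problem}
\end{tcolorbox}

\noindent They prove that the objective is convex, which gives a polynomial time algorithm \cite[Theorem~1]{MMT}. Their main structural theorem says that, for small $\epsilon>0$, some network with $O(n/\epsilon^2)$ edges is within a factor $1+\epsilon+O(\epsilon^2)$ of the optimum \cite[Theorem~3 and Corollary~1]{MMT}. Its proof rests on the existence of spectral sparsifiers of linear size \cite{BSS}. We prove all of these statements from the definitions.

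\spara{$\bullet$ Sparsity from a Dimension Count.} A spectral sparsifier approximates the Laplacian quadratic form on every vector. Problem~\ref{prob1} involves only one vector, the equilibrium, and the objective is determined by it. Keeping the equilibrium and the budget fixed imposes at most $n$ independent linear equations on the weights, so $n$ edges are enough, with no loss (Theorem~\ref{thm:sparse}). Adding a light path restores connectivity. The result is a connected $(1+\epsilon)$-approximation with at most $2n-1$ edges, for every $\epsilon>0$ (Corollary~\ref{cor:main}). This is the whole proof of the sparsity theorem.

\spara{$\bullet$ An Explicit Optimum.} Convexity follows by completing a square (Theorem~\ref{thm:convex}), and the same identity certifies an explicit solution. If connectivity is not required and the innate opinions are not all equal, the optimal equilibrium is obtained by clipping them to an interval. A forest that joins agents below the interval to agents above it realizes this equilibrium (Theorem~\ref{thm:exact}). Completing the forest gives a spanning tree within a factor $1+\epsilon$ of the optimum (Corollary~\ref{cor:tree}). Both take $O(n\log n)$ arithmetic operations. The factor $1+\epsilon$ cannot be removed in general, because on some inputs no connected network is optimal.

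\spara{Roadmap.} Section~\ref{sec:related} recalls the model and credits the techniques that we use. Section~\ref{sec:proposed} contains the proofs; the convexity and sparsity theorems of \cite{MMT} are fully proved by the end of Section~\ref{subsec:topologies}. Section~\ref{sec:examples} gives two examples, and Section~\ref{sec:concl} lists open questions.

\spara{Notation.} Fix $n\ge2$, a real number $m>0$, and innate opinions $s\in\R^n$. A \emph{network} is a vector $w$ of nonnegative real weights $w_{ij}$, one for each unordered pair of distinct agents. Its \emph{edges} are the pairs of positive weight. Let $\W$ be the set of all networks of total weight $m$, connected or not. For any real vector $w$ indexed by the pairs, the Laplacian $L_w$ is the symmetric matrix given by
\[
(L_wx)_i=\sum_{j\ne i}w_{ij}(x_i-x_j),\qquad\text{so that}\qquad x^TL_wx=\sum_{i<j}w_{ij}(x_i-x_j)^2 .
\]
It depends linearly on $w$, and $L_w\vec 1=0$ for the all-ones vector $\vec 1$. We write $y_+=\max(y,0)$. Comparisons count as arithmetic operations.

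\section{Related Work}
\label{sec:related}

Our tools are classical. We are not aware of earlier work that uses them to remove sparsification from \cite{MMT} or to solve Problem~\ref{prob1} explicitly. None of the results cited below is needed in our proofs.

\spara{Friedkin--Johnsen opinion dynamics.} In the model of \cite{FJ}, agent $i$ repeatedly sets its expressed opinion to a weighted average of $s_i$, with weight $1$, and the expressed opinion of each other agent $j$, with weight $w_{ij}$. A fixed point $z_w$ of this rule solves
\begin{tcolorbox}
\vspace{-.5em}
\begin{equation}
\label{eq:fj}
(I+L_w)\,z_w=s. \qquad\text{[Equilibrium]}
\end{equation}
\end{tcolorbox}
\noindent For every network the matrix $I+L_w$ is positive definite. Hence $z_w$ exists, is unique, and depends continuously on $w$.

\spara{Polarization and disagreement.} The proofs in \cite{MMT} use the matrix convexity of the inverse and the sparsifiers of Spielman and Srivastava \cite{SS} and of Batson, Spielman, and Srivastava \cite{BSS}. Yi and Patterson \cite{YP} extend the convexity theorem to agents of unequal susceptibility, using a Schur complement. Zhu, Bao, and Zhang \cite{ZBZ} minimize the same objective by adding a few links to a given network. Wang and Kleinberg \cite{WK}, and R\'acz and Rigobon \cite{RR} for polarization alone, analyze the effect of a new link. Their criteria favor endpoints whose expressed opinions are far apart, as does our optimal network.

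\spara{Optimizing over graph topologies.} Removing variables by moving along a linear dependence is the standard proof of Carath\'eodory's theorem \cite{Car}. The closest use of this idea for graphs is by Daitch, Kelner, and Spielman \cite{DKS}, who show that their objective for fitting a graph to points in $\R^d$ has an optimum of average degree at most $2(d+1)$. Theorem~\ref{thm:sparse} applies the same argument to equation \eqref{eq:fj}.

\spara{Optimal design and transport.} Bounds on the support of an optimum are also familiar in experimental design, going back to Elfving \cite{Elf}. Without the connectivity requirement, Problem~\ref{prob1} can be read as a Bayesian $c$-optimal design problem, a class for which Chaloner \cite{Cha} gives such a bound. Proposition~\ref{prop:square} is the usual Dirichlet principle, and deriving convexity from a maximum of affine functions is a textbook step \cite{BV}. The certificate in Theorem~\ref{thm:exact}, which places all weight where the potential difference is largest, is a discrete relative of the link between optimal conductors and mass transport studied by Bouchitt\'e and Buttazzo \cite{BB}. The forest is built by the northwest corner rule for transportation problems \cite{Dan}.

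\section{Proposed Method}
\label{sec:proposed}

\subsection{Polarization and Disagreement}
\label{subsec:index}

Let $z=z_w$, and let $\mu$ be the mean of its entries. The quantities defined in \cite{MMT} are
\begin{tcolorbox}
\vspace{-1em}
\begin{align*}
P(w)&=\textstyle\sum_i(z_i-\mu)^2, &&\text{[Polarization]}\\
D(w)&=z^TL_wz, &&\text{[Disagreement]}\\
\Ix(w)&=P(w)+D(w). &&\text{[Polarization-Disagreement index]}
\end{align*}
\end{tcolorbox}
\noindent The value $\OPT$ of Problem~\ref{prob1} is the infimum of $\Ix$ over the connected networks in $\W$.

Since $\vec 1^{\,T}L_w=0$, equation \eqref{eq:fj} shows that $s$ and $z$ have the same mean. Since $L_w\vec 1=0$, subtracting this mean from $s$ subtracts it from $z$, which changes neither $P$ nor $D$. \emph{Throughout this section we therefore assume that $s$ has mean zero}, so that $\mu=0$.

\begin{proposition}
\label{prop:index}
Every network satisfies $\Ix(w)=z_w^T(I+L_w)z_w=s^Tz_w$. In particular, $\Ix(w)>0$ if $s\neq0$, and $\Ix(w)=0$ if $s=0$.
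\end{proposition}

\begin{proof}
The first equality is the definition with $\mu=0$, and the second is \eqref{eq:fj}. The matrix $I+L_w$ is positive definite, and $z_w=0$ exactly when $s=0$.
\end{proof}

\begin{proposition}
\label{prop:square}
For every network $w$ and every $x\in\R^n$,
\[
\Ix(w)\ \ge\ 2s^Tx-x^T(I+L_w)x,
\]
with equality if and only if $x=z_w$.
\end{proposition}

\begin{proof}
By \eqref{eq:fj} and Proposition~\ref{prop:index}, the left side minus the right side is $(x-z_w)^T(I+L_w)(x-z_w)$.
\end{proof}

\subsection{Optimizing over Graph Topologies}
\label{subsec:topologies}

\begin{theorem}[{\cite[Theorem~1]{MMT}}]
\label{thm:convex}
The index $\Ix(w)$ is convex in the weights $w\ge0$.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:square} expresses $\Ix(w)$ as a maximum, over $x$, of affine functions of $w$.
\end{proof}

We turn to sparsity, for which only Proposition~\ref{prop:index} is needed. The next theorem takes the place of spectral sparsification.

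\begin{theorem}
\label{thm:sparse}
For the given $s$ and every $w\in\W$, some $v\in\W$ with at most $n$ edges has $z_v=z_w$, and hence $\Ix(v)=\Ix(w)$.
\end{theorem}

\begin{proof}
Put $z=z_w$. Among all $v\in\W$ with $(I+L_v)z=s$, choose one with the fewest edges, and suppose that it has more than $n$. Consider the homogeneous linear system
\[
L_\delta z=0,\qquad \sum_e\delta_e=0,
\]
with one unknown $\delta_e$ for each edge $e$ of $v$, and with $\delta$ zero on all other pairs. The entries of $L_\delta z$ always sum to zero, so one of these $n+1$ equations is redundant. Thus there is a solution $\delta\ne0$, and by the last equation it has a negative entry. Increase $t$ from $0$ until a weight of $v+t\delta$ first drops to zero. The resulting network lies in $\W$, satisfies $(I+L_{v+t\delta})z=s$, and has fewer edges than $v$, a contradiction. Finally, $\Ix(v)=s^Tz=\Ix(w)$.
\end{proof}

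\begin{corollary}
\label{cor:main}
The minimum of $\Ix$ over $\W$ equals $\OPT$ and is attained by a possibly disconnected network with at most $n$ edges. For every $\epsilon>0$, some connected network in $\W$ with at most $2n-1$ edges has index at most $(1+\epsilon)\OPT$.
\end{corollary}

\begin{proof}
If $s=0$, any path through all the agents with total weight $m$ will do, so let $s\ne0$. The continuous function $\Ix$ has a minimizer $v$ on the compact set $\W$. By Theorem~\ref{thm:sparse} we may assume that $v$ has at most $n$ edges. Let $u\in\W$ be a path through all the agents. For $0<\theta<1$ the network $(1-\theta)v+\theta u\in\W$ is connected and has at most $2n-1$ edges. As $\theta\to0$ its index tends to $\Ix(v)>0$. Hence $\OPT=\Ix(v)$, and a small enough $\theta$ gives the second claim.
\end{proof}

\noindent For $0<\epsilon\le1$ we have $2n-1\le 2n/\epsilon^2$, so this proves Theorem~3 and Corollary~1 of \cite{MMT}.

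\subsection{Computing an Optimal Network}
\label{subsec:exact}

It remains to recover the efficient algorithm of \cite{MMT}. We do so without a convex solver. Call $w\in\W$ \emph{optimal} if $\Ix(w)=\OPT$. For a fixed $x$, the lower bound in Proposition~\ref{prop:square} is smallest when every edge joins a smallest entry of $x$ to a largest one. It therefore suffices to build a network that has this property with respect to its own equilibrium.

\begin{theorem}
\label{thm:exact}
Suppose that the innate opinions are not all equal. There are numbers $a<b$ with
\begin{equation}
\label{eq:balance}
\sum_i(a-s_i)_+=\sum_i(s_i-b)_+=m(b-a).
\end{equation}
Let $x_i=\min(b,\max(a,s_i))$. There is an optimal forest $w\in\W$ with equilibrium $x$, and it can be computed in $O(n\log n)$ arithmetic operations.
\end{theorem}

\begin{proof}
\emph{The interval.} For $t\ge0$, define $a(t)\ge\min_is_i$ and $b(t)\le\max_is_i$ by
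\[
\sum_i(a(t)-s_i)_+=t=\sum_i(s_i-b(t))_+ .
\]
Both functions are continuous, $a(t)$ is increasing, and $b(t)$ is decreasing. So $g(t)=t-m(b(t)-a(t))$ increases continuously from $g(0)<0$ to infinity. At its root $t>0$ we have \eqref{eq:balance} and $b-a=t/m>0$.

\emph{The forest.} Call agent $i$ \emph{low} if $s_i<a$ and \emph{high} if $s_i>b$, and put
\[
d_i=\frac{|s_i-x_i|}{b-a}.
\]
By \eqref{eq:balance}, the numbers $d_i$ sum to $m$ over the low agents, and also over the high agents. Cut $[0,m]$ into segments $J_i$ of length $d_i$, one for each low agent. Cut it a second time in the same way for the high agents. For low $i$ and high $j$, let $w_{ij}$ be the length of $J_i\cap J_j$, and give all other pairs weight zero. Then $w\in\W$, and each agent $i$ has weighted degree $d_i$. Reading the overlaps from left to right, each new edge has an endpoint that has not appeared before, so $w$ is a forest.

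\emph{Its equilibrium.} A low agent $i$ has $x_i=a$, and all its neighbors $j$ have $x_j=b$. Hence $(L_wx)_i=d_i(a-b)=s_i-x_i$. Likewise, a high agent has $(L_wx)_i=d_i(b-a)=s_i-x_i$. Every other agent is isolated and has $x_i=s_i$. Thus $(I+L_w)x=s$.

\emph{Optimality.} All entries of $x$ lie in $[a,b]$, so every $v\in\W$ has $x^TL_vx\le m(b-a)^2=x^TL_wx$. By Proposition~\ref{prop:square},
\begin{equation}
\label{eq:certificate}
\Ix(v)\ \ge\ 2s^Tx-x^T(I+L_v)x\ \ge\ 2s^Tx-x^T(I+L_w)x\ =\ \Ix(w).
\end{equation}

\emph{Running time.} Sort so that $s_1\le\dots\le s_n$, and put $S_k=s_1+\dots+s_k$, $t_k=ks_k-S_k$, and $t_{n+1}=\infty$. Then $a(t)=(t+S_k)/k$ for $t_k\le t<t_{k+1}$, and $b(t)$ has a symmetric description. So $g$ has at most $2n$ linear pieces, and one scan through the two sorted lists of breakpoints finds its root. Merging the two lists of segments then gives the edges. Everything after the sort takes $O(n)$ operations.
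\end{proof}

\begin{corollary}
\label{cor:tree}
For every $s$ and every $\epsilon>0$, a spanning tree $v\in\W$ with $\Ix(v)\le(1+\epsilon)\OPT$ can be computed in $O(n\log n)$ arithmetic operations.
\end{corollary}

\begin{proof}
If $s=0$, any spanning tree in $\W$ will do. Otherwise extend the forest $w$ of Theorem~\ref{thm:exact} to a spanning tree, let $u$ give each edge of this tree weight $m/(n-1)$, and put $v=(w+\epsilon u)/(1+\epsilon)$. Since $w\le(1+\epsilon)v$ entrywise, the vector $z=z_v$ satisfies
\[
z^T(I+L_w)z\le(1+\epsilon)\,z^T(I+L_v)z=(1+\epsilon)\,\Ix(v).
\]
Applying Proposition~\ref{prop:square} to $w$ and the vector $z/(1+\epsilon)$, and using $s^Tz=\Ix(v)$, gives
\[
\OPT=\Ix(w)\ge\frac{2\,\Ix(v)}{1+\epsilon}-\frac{\Ix(v)}{1+\epsilon}=\frac{\Ix(v)}{1+\epsilon}.\qedhere
\]
\end{proof}

\section{Examples}
\label{sec:examples}

The equality case of \eqref{eq:certificate} shows that the results of Section~\ref{subsec:exact} are sharp.

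\begin{observation}
\label{obs:all}
In the setting of Theorem~\ref{thm:exact}, every edge of an optimal network joins an agent with $s_i<a$ to an agent with $s_j>b$, and each agent $i$ has weighted degree $d_i=|s_i-x_i|/(b-a)$.
\end{observation}

\begin{proof}
If $v$ is optimal, both inequalities in \eqref{eq:certificate} are equalities. The first gives $z_v=x$. The second shows that every edge joins an agent with $x_i=a$ to one with $x_j=b$. Hence $|s_i-x_i|=|(L_vx)_i|$ is $b-a$ times the weighted degree of $i$. In particular, agents with $a\le s_i\le b$ are isolated.
\end{proof}

\noindent Adding a constant to $s$ adds it to $a$, $b$, and $x$, so we may state the examples with opinions in $[0,1]$.

\spara{One dissenter.} Let $s=(0,\dots,0,1)$. By \eqref{eq:balance} we have $0<a<b<1$. Observation~\ref{obs:all} shows that the only optimal network is the star centered at the dissenter, with all weights $m/(n-1)$. An exact optimum can therefore need $n-1$ edges even when connectivity is not required.

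\spara{One moderate.} Let $s=(0,\frac12,1)$. Then \eqref{eq:balance} holds with $a=\frac{m}{2m+1}$ and $b=\frac{m+1}{2m+1}$. The second agent lies between these values and is isolated in every optimal network. Thus no connected network attains $\OPT$, and the connected statements in Corollaries~\ref{cor:main} and~\ref{cor:tree} fail at $\epsilon=0$.

\section{Conclusion}
\label{sec:concl}

Sparse solutions to Problem~\ref{prob1} exist because the index is determined by the equilibrium, and a prescribed equilibrium is a linear condition on the weights. Spectral sparsifiers give more than the problem asks for, since they approximate the index for all innate opinion vectors at once. Our networks are tailored to the one given vector, and in return their size does not depend on $\epsilon$.

Two questions remain. Theorem~\ref{thm:sparse} preserves $P$ and $D$ separately, so $n$ edges also suffice to minimize over $\W$ the weighted objective $\rho P+D$ considered in \cite{MMT}. Does that objective have an explicit minimizer when $\rho\ne1$? Our constructions may also put a large weight on a single link. Is there a comparably simple description of the optimum when each weight is capped?

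\end{document}
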